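\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{How Much Observation Keeps a Large Markovian Game near Equilibrium Forever?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equilibria of nonatomic games let the players of a large Markovian game ignore one another over any
fixed horizon. We ask what the players must observe for near-equilibrium play to last forever. Each
of $n$ players sees his own states and actions, a public random signal, and the states of $k$
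randomly drawn players per period. His regret in a period is his expected discounted gain from then
becoming fully informed and reoptimizing. For compact spaces and continuous primitives, a sample size
independent of $n$ keeps regret below any given $\epsilon>0$ in all periods. For finite spaces and
Lipschitz primitives, regret $O(1/\ln k)$ is attainable. This rate is sharp for the worst initial
distribution. In one game with nine states and two actions, no strategy profile does better, even on
long-run average and even when $k$ is a small fixed fraction of $n$. When sampled players can also
display one-bit messages, a constant sample size gives regret $O(1/\ln n)$ after $O(\ln n)$ periods in
every finite Lipschitz game. This rate is sharp as well.
\end{abstract}

\section{Introduction}\label{introduction}

In a Markovian game with many players, the state of each player moves under the influence of his own
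action and of the crowd. Firms that price perishable inventories are an example. An exact equilibrium
of such a game generally has everyone track the whole distribution of states. The nonatomic game (NG)
promises relief from this burden. Its state distribution evolves deterministically, so its equilibria
can be blind to everything except the date and the player's own state. Yang \cite{Y17a} proved on
general spaces that suitably continuous NG equilibria are approximate equilibria of large finite
games. He drew two lessons: that it hardly matters how much the players can observe, and that a
stationary NG equilibrium can be used indefinitely.

Theorems of this kind fix a date and then let the number of players $n$ grow. An actual industry has
a fixed $n$ and keeps running. Its sampling noise can accumulate until the NG forecast is useless.
Discounting hides this from a player at the first date, but not from the same player at a later one.
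We therefore ask for guarantees that are uniform in time, and for the amount of observation that they
take.

We measure observation by the size $k$ of a private poll, which shows a player the states of $k$
randomly drawn players in each period. Blind play corresponds to $k=0$ and knowledge of the state
distribution to $k=n$. A player also knows his own states and actions and sees a public random
signal. He does not see other players' actions or exact payoffs. His regret in period $t$ is the
expected discounted gain from switching, in that period, to the best fully informed strategy.

Theorem~\ref{general} shows that bounded observation is enough. For compact spaces, continuous
primitives, and any $\epsilon>0$, one strategy with one finite poll size keeps regret below $\epsilon$
for all $n\geq k$, all initial states, and all periods. No stability, monotonicity, uniqueness, or
ergodicity is assumed. For finite spaces and Lipschitz primitives, Theorem~\ref{upper} gives the rate
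$1/\ln k$.

A poll has sampling error $k^{-1/2}$ and the players discount the future, so one might expect a
polynomial rate. Our main result, Theorem~\ref{lower}, is that the logarithm cannot be avoided. For
each discount factor there is one game with nine states and two actions in which, from a suitable
initial distribution depending on $k$, every profile has long-run regret of order at least $1/\ln k$.
The profile may be asymmetric, use unlimited memory, and be tailored to $n$ and to the initial states.
The bound persists until $k$ reaches a fixed fraction of $n$. Thus regret $\epsilon$ takes polls of
size $\exp(\Theta(1/\epsilon))$ in the worst case, and blind play can fail altogether.

Theorem~\ref{talk} then shows the effect of letting players pool what they see. If each polled player
also displays one payoff-irrelevant bit, a constant poll size $k_0$ achieves regret of order $1/\ln n$
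after a start-up phase of $O(\ln n)$ periods. This rate too is sharp. For finite Lipschitz games and
the worst initial distribution, the picture is as follows, where $c>0$ is a small constant.
\begin{center}
\begin{tabular}{ll}
observation per period & order of the best worst-case regret\\ \hline
none & $1$\\
$k$ states, $2\leq k\leq cn$ & $1/\ln k$\\
$k_0$ states with one-bit messages & $1/\ln n$\\
all $n$ states (classical) & $0$
\end{tabular}
\end{center}

Section~\ref{literature} reviews related work. Sections~\ref{setup} to~\ref{finites} introduce the
primitives, the NG, and the finite games. Section~\ref{main} contains the results on polls and
Section~\ref{messages} the result on messages. Sections~\ref{discussion} and~\ref{conclusion} discuss
their scope and what remains open. Proofs are in the appendices.

\section{Literature Survey}\label{literature}

Multi-period NGs with individual states go back to Jovanovic and Rosenthal \cite{JR88}. Their
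continuous-time versions are the mean field games of Huang, Malham\'e, and Caines \cite{HMC06} and
Lasry and Lions \cite{LL07}. Blind NG equilibria were shown to be approximate equilibria of large
finite games by Weintraub, Benkard, and Van Roy \cite{WBV08}, Adlakha, Johari, and Weintraub
\cite{AJW15}, Yang \cite{Y17a,Y17b}, and Saldi, Ba\c{s}ar, and Raginsky \cite{SBR18}, among others. The
first two papers already test a blind strategy against a fully informed deviation. We apply that test
at all dates, with the states that the finite game has actually produced.

Long-run guarantees are available when the dynamics have more structure. Cohen and Zell \cite{CZ24}
obtained errors of order $n^{-1/2}$ for the average-cost criterion, in a model where each player
chooses his own transition rates. The negative result closest to ours is due to Yardim, Goldman, and
He \cite{YGH24}. They showed that unstable population dynamics can make the NG equilibrium highly
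exploitable unless $n$ is exponential in the horizon. Our example shares their mechanism of amplified
sampling noise. Their bound concerns the NG equilibrium only, and they remark that another blind
policy appears to do well on time average in their example. Ours covers all profiles, including those
that keep observing the population.

Limited observation has been studied from other angles. Yongacoglu, Arslan, and Y\"uksel \cite{YAY22}
noted that stationary perfect equilibria can fail to exist under compressed or local observation.
Benjamin and Abate \cite{BA24} gave algorithms by which communicating agents estimate the state
distribution, and tested them numerically. Sugaya and Wolitzky \cite{SW26} studied how much monitoring
is needed for cooperation in large repeated games. In our setting observation serves to forecast the
environment, and no one is punished. We know of no earlier determination of the sample size needed
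for time-uniform approximate equilibrium.

Several of our tools are borrowed. Public randomization was used for stochastic games by Duffie et
al.\ \cite{DGMM94}. Making noisy estimates agree through a common random rounding appears in Saks and
Zhou \cite{SZ99} and Impagliazzo et al.\ \cite{ILPS22}. Coupling interacting particles with independent
copies is standard; see Sznitman \cite{S91}. Our example is a beauty-contest market in the spirit of
Allen, Morris, and Shin \cite{AMS06}. Theorem~\ref{talk} uses a gossip routine for averaging, a subject
developed by Kempe, Dobra, and Gehrke \cite{KDG03}. We treat the routine only as a tool and prove the
version we need. That proof adapts the tree-code idea of Schulman \cite{S96} and the Erd\H{o}s--Kahane
argument presented in Peres, Schlag, and Solomyak \cite{PSS00}.

\section{Model Primitives}\label{setup}

For a compact metric space $A$, let $\cP(A)$ be the set of Borel probability measures on $A$, with the
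weak topology and the Prohorov metric $\rho$. For vectors and for measures on finite sets, $\|\cdot\|$
is the $\ell^1$ norm.

There are a state space $S$, an action space $X$, and a discount factor $\alpha\in(0,1)$. Suppose a
player in state $s$ takes action $x$ while the joint distribution of states and actions is
$\mu\in\cP(S\times X)$. He then earns $\psi(s,x,\mu)\in[0,1]$, and his next state has distribution
$\theta(\cdot|s,x,\mu)\in\cP(S)$. We work under one of two assumptions, of which the second implies
the first:

\medskip
(C) $S$ and $X$ are compact metric spaces, and $\psi$ and $\theta$ are continuous.

(L) $S$ and $X$ are finite, and $\psi$ and $\theta$ are $L$-Lipschitz in $\mu$ with respect to
$\|\cdot\|$.

\medskip\noindent
This is the stationary setting of \cite{Y17a}, written with transition kernels in place of shocks. For
convenience, a player will be counted as part of his own environment.

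\section{The Nonatomic Game}\label{games}

A $T$-period plan is a sequence $\chi=(\chi_0,\ldots,\chi_{T-1})$ of continuous maps from $S$ to
$\cP(X)$. When a continuum of players follows it from a distribution $\bar\sigma_0$, it generates the
flow
\begin{equation}\label{flow}
\bar\mu_j(ds,dx)=\bar\sigma_j(ds)\chi_j(dx|s),\qquad
\bar\sigma_{j+1}=\int\theta(\cdot|s,x,\bar\mu_j)\,\bar\mu_j(ds,dx).
\end{equation}
The values of a player facing this flow are given by $v_T=0$ and
\begin{equation}\label{values}
\begin{aligned}
q_j(s,x)&=(1-\alpha)\psi(s,x,\bar\mu_j)+\alpha\int v_{j+1}(s')\,\theta(ds'|s,x,\bar\mu_j),\\
v_j(s)&=\max_{x\in X}q_j(s,x).
\end{aligned}
\end{equation}
All values lie in $[0,1]$. We need the following standard form of equilibrium existence.

\begin{proposition}\label{plans}
Assume (C). For every $T$ and $\lambda\in\cP(S)$, there is a $T$-period plan $\chi^\lambda$ whose flow
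from $\bar\sigma_0=\lambda$ satisfies $\int q_j(s,x)\chi^\lambda_j(dx|s)\geq v_j(s)-1/T$ for all $j<T$
and $s\in S$.
\end{proposition}

No regularity of $\chi^\lambda$ in $\lambda$ is asserted. Players with slightly different estimates of
$\lambda$ may thus select entirely different plans.

\section{Finite-player Games}\label{finites}

In the $n$-player game, player $m$ has state $s_{tm}$ and takes action $x_{tm}$ in period
$t=1,2,\ldots$. The initial vector $s_1\in S^n$ is given. Let $\sigma_t$ be the empirical distribution
of the states and $\mu_t$ that of the state-action pairs.

Period $t$ unfolds as follows. First, everyone sees a public signal. The process of public signals is
exogenous and independent of all other sources of randomness. Next, each player privately receives a
\emph{poll}, the empirical distribution of the states of $k$ players drawn uniformly without
replacement from all $n$. The draws are independent across players and periods. The players then act,
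randomizing independently. Finally, the new states are drawn independently from
$\theta(\cdot|s_{tm},x_{tm},\mu_t)$.

A \emph{$k$-poll strategy} selects a mixed action as a measurable function of the player's private
history. This consists of the public signals, his own states, his own past actions, and his polls. Let
$\cH_t$ be the history of all states and public signals through period $t$ and all actions before
period $t$. An \emph{informed strategy} may depend on $\cH_t$ as well as on the private history. Let
$\cF_t$ record everything that has happened up to and including the actions of period $t$.

Given a profile $\pi$ of $k$-poll strategies, put
$W_{tm}=(1-\alpha)\sum_{\tau\geq t}\alpha^{\tau-t}\psi(s_{\tau m},x_{\tau m},\mu_\tau)$. Player $m$'s
\emph{regret} in period $t$ is
\begin{equation}\label{regret}
R_{tm}(\pi)=\sup_{\pi'_m}\E_{\pi'_m,\pi_{-m}}[W_{tm}]-\E_\pi[W_{tm}]\in[0,1],
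\end{equation}
where $\pi'_m$ ranges over the informed strategies that agree with $\pi_m$ before period $t$. Our upper
bounds concern each $R_{tm}$ separately. Our lower bounds concern the long-run average
\begin{equation}\label{average}
\underline R(\pi)=\liminf_{\bar t\to\infty}\frac1{n\bar t}\sum_{t=1}^{\bar t}\sum_{m=1}^nR_{tm}(\pi),
\end{equation}
and therefore also apply to $\sup_{t,m}R_{tm}(\pi)$.

\section{Main Results}\label{main}

\subsection{Sufficiency of Bounded Polls}\label{sufficiency}

Our strategies divide time into blocks of at most $T$ periods. There is a finite set of \emph{labels},
each of which names a plan from Proposition~\ref{plans} together with its flow and values. At the
start of a block, player $m$ picks a label $\lambda_m$. He follows its plan blindly until the block
ends.

Consider a block made of periods $t_0,\ldots,t_0+T'-1$. Let $\lambda^*$ be a reference label, possibly
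random but determined before the actions of period $t_0$. With the values named by $\lambda^*$, define
\[
\omega_j(\mu)=\max_{s,x}\Big|(1-\alpha)\psi(s,x,\mu)
+\alpha\int v_{j+1}(s')\theta(ds'|s,x,\mu)-q_j(s,x)\Big|.
\]
Let $\Omega$ be the supremum of $\E\sum_{j<T'}\omega_j(\mu_{t_0+j})$ over player $m$'s informed
strategies that agree with $\pi_m$ before $t_0$.

\begin{proposition}\label{block}
For every period $t$ in the block,
\[
R_{tm}(\pi)\leq2\alpha^{t_0+T'-t}+\frac{1/T+\Pp(\lambda_m\neq\lambda^*)}{1-\alpha}+2\Omega.
\]
\end{proposition}

The bound does not involve what happens after the block. It is therefore enough that almost all
players pick the same accurate label each time. The public signal lets them do so.

\begin{theorem}\label{general}
Assume (C). For every $\epsilon>0$, there are an integer $k$, a public signal process, and a $k$-poll
strategy with the following property. When all players use this strategy, $R_{tm}\leq\epsilon$ for every
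$n\geq k$, initial vector $s_1\in S^n$, period $t$, and player $m$.
\end{theorem}

\begin{theorem}\label{upper}
Assume (L). There is a constant $C$, depending only on $|S|$, $|X|$, $L$, and $\alpha$, such that for
every $k\geq0$ the conclusion of Theorem~\ref{general} holds with poll size $k$ and
$\epsilon=C/\ln(k+2)$.
\end{theorem}

The strategy depends on neither $n$ nor $s_1$. A player remembers only his label and his position in
the block. In Theorem~\ref{upper}, he consults one poll every $\Theta(\ln k)$ periods.

\subsection{Necessity of Exponentially Large Polls}\label{necessity}

Discarding most polls and restarting the plan may look wasteful. Yet in the worst case no other method
gains more than a constant factor.

\begin{theorem}\label{lower}
For every $\alpha\in(0,1)$, there are a game satisfying (L) with $|S|=9$ and $|X|=2$, and a constant
$c>0$, with the following property. Whenever $k\geq0$ and $k+1\leq cn$, there is an initial vector
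$s_1\in S^n$ such that
\[
\underline R(\pi)\geq\frac c{\ln(k+2)}
\]
for every public signal process and every profile $\pi$ of $k$-poll strategies.
\end{theorem}

We now describe the game. Let $X=\{-1,1\}$ and $S=\{*\}\cup\{-1,1\}^3$. A player in state $*$ is
\emph{idle}: he stays there and earns nothing. The other players are \emph{active}, and their states are
written $(b,u,w)$. Given $\mu$, let $\delta$ be the mass of idle players. Let $\phi$, $z$, and $a$ be
the integrals of $b$, $u$, and $x$ over the active players, divided by $\max\{1-\delta,1/2\}$. For
$\delta\leq1/2$, they are simply the averages among active players.

Write $[y]$ for the projection of a real number $y$ onto $[-1/2,1/2]$. Let $\Delta$ be the triangle wave
with $\Delta(y)=y$ on $[-1/2,1/2]$ and $\Delta(y+1)=-\Delta(y)$. Put $M=257$ and
\[
g(\phi)=\min\{1,\max\{0,15\phi-5\}\},\qquad h(\phi)=\max\{\delta,\min\{2\phi,4-10\phi\}\}.
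\]
An active player stays active. If he takes action $x$, the three coordinates of his next state are
independent signs with means
\begin{equation}\label{transition}
\E b'=h(\phi),\qquad\E u'=\Delta(Mz),\qquad\E w'=(1-g(\phi))\,\frac{x-a}4.
\end{equation}
His payoff is $\psi=1/2+\psi^0/(6+4/\alpha)$, where
\begin{equation}\label{payoff}
\psi^0=(x-a)\big(g(\phi)[z]-a\big)+\frac4\alpha\,w\,[a].
\end{equation}
These primitives satisfy (L).

The game is a market. A player buys the net quantity $x-a$ at the price $a$. When $g=1$, the trade
settles at once at the fundamental value $[z]$. When $g=0$, it is carried over in the holding $w'$ and
settles at the next period's price. The fundamental $z$ evolves chaotically. The variable $\phi$ is a
clock which starts at $\delta$, doubles until it triggers a settlement, and starts again. Net trades
sum to zero, so the distribution of holdings reveals almost nothing about past actions.

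Let $N$ be the largest integer with $M^N\leq\sqrt n/8$. For the next two propositions, $n$ is large,
$k\leq n/400$, and the initial vector satisfies
\begin{equation}\label{parameters}
|\delta-2^{-T}|\leq2^{-T}/40\quad\mbox{for some integer }T\mbox{ with }3\leq T\leq N+1.
\end{equation}
The number of active players is then $\nu=n(1-\delta)\geq0.87n$. The profile is arbitrary, and constants
depend only on $\alpha$. Put $g_t=g(\phi_t)$ and $P_t=\E([a_t]\mid\cH_t)$, and define the mispricing
\begin{equation}\label{mispricing}
\xi_t=P_t-g_t[z_t]-(1-g_t)\E(P_{t+1}\mid\cH_t).
\end{equation}

\begin{proposition}\label{arbitrage}
There are $c_1,C_1>0$ such that $n^{-1}\sum_mR_{tm}\geq c_1\E|\xi_t|-C_1/\sqrt n$ for every $t$.
\end{proposition}

\begin{proposition}\label{ignorance}
There is $C_0>0$ with the following property. Fix $t_0$, and let $\cG$ be generated by $\cF_{t_0}$ and
the whole public signal process. Then for every $j\geq1$, there is a $\cG$-measurable
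$\tilde a_{t_0+j}$ with
\[
\E\big(|a_{t_0+j}-\tilde a_{t_0+j}|\;\big|\;\cG\big)\leq C_0\sqrt{k+1}\,M^j/\sqrt\nu.
\]
\end{proposition}

The two propositions conflict unless regret is large. By the first, small regret makes the price
nearly equal to the fully informed forecast of the next settlement value. Discounting does not weaken
this link, since each trade spans only one period. By the second, the price can anticipate the
fundamental by only about $\log_M\sqrt k$ periods. With settlements slightly further apart than this,
every cycle must contain a fixed amount of mispricing.

\section{A Situation with Messages}\label{messages}

Now let each player choose a message in $\{-1,1\}$ together with his action. Messages affect neither
$\psi$ nor $\theta$. A poll reports the empirical distribution of the sampled players' current states
and latest messages. Histories record messages in the same way as actions, and regret is still defined
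by~(\ref{regret}).

\begin{theorem}\label{talk}
(i) Assume (L). There are constants $k_0\geq2$ and $C$, depending only on $|S|$, $|X|$, $L$, and
$\alpha$, with the following property. For every $n\geq k_0$, some public signal process and some
symmetric $k_0$-poll profile with messages give $R_{tm}\leq C/\ln n$ for all $s_1$, all $m$, and all
$t\geq C\ln n$.

(ii) For the game of Theorem~\ref{lower}, there is $c>0$ with the following property. Whenever
$k+1\leq c\sqrt n$, there is an initial vector for which $\underline R(\pi)\geq c/\ln n$ for every
public signal process and every $k$-poll profile $\pi$ with messages.
\end{theorem}

In part (i), the players spend each block computing very accurately the state distribution with which
the block began. From it they forecast the distribution with which the next block will begin. By
Theorem~\ref{lower}, the same order of regret can require polls of size $n^{\Omega(1)}$ in the absence
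of messages.

\section{Discussion}\label{discussion}

Theorem~\ref{lower} is consistent with the theorems of \cite{Y17a}, which concern a fixed horizon or the
first period of a stationary game. It shows that their conclusions do not extend uniformly in time.
Idle players are not essential to this. They only allow one game to serve all values of $k$. Suppose
we delete the state $*$ and replace $\delta$ in $h$ by the constant $2^{-T}$. The same proof, with
$\nu=n$, then gives for each $k$ an eight-state game in which the bound holds from \emph{every} initial
vector. All its transition probabilities are at least $1/96$. For $k=0$, every blind profile of this
game, including every stationary NG equilibrium, has long-run regret bounded away from zero uniformly
in large $n$.

At the other end, $k=n$ permits zero regret under (L). Against a common stationary policy that depends
on the own state and on $\sigma_t$, a player faces a finite Markov decision problem in these two
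variables. The fixed-point argument of Fink \cite{F64} then yields a symmetric exact equilibrium.

The public signal in Theorem~\ref{upper} can be dropped if only time averages matter. Use blocks of
equal length. The signal then supplies one uniform number $U$ per block. Conditionally on $U$ and on
the state vector $s$ at the start of a block, Proposition~\ref{block} bounds player $m$'s average regret
over the block by some $Y_m(s,U)\in[0,1]$, whatever the later numbers are. The proof of
Theorem~\ref{upper} gives $\int_0^1Y_m(s,U)\,dU\leq C/\ln(k+2)$ for every $s$. By the strong law for
bounded martingale differences and the reverse Fatou lemma, almost every sequence of numbers, when fixed
in advance, yields $\limsup_{\bar t}\bar t^{-1}\sum_{t\leq\bar t}R_{tm}\leq C/\ln(k+2)$. There are
countably many triples $(n,m,s_1)$, so one deterministic sequence works for all of them.

Our regret is an expectation over the history leading to period $t$. By Markov's inequality, regret
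$\epsilon$ means that a gain above $\sqrt\epsilon$ is available with probability at most $\sqrt\epsilon$.
We do not claim near-optimality after every history. Also, the lower bounds are worst-case statements
with unoptimized constants, and particular games may need far less observation.

\section{Concluding Remarks}\label{conclusion}

Finite-horizon NG equilibria can be pieced together into play that remains nearly optimal forever,
using samples whose size does not grow with the population. For finite Lipschitz games, the worst-case
sample size is exponential in the inverse of the tolerated regret. One-bit messages reduce it to a
constant once the population is large enough.

Three questions remain. We do not know how regret falls from order $1/\ln n$ to zero as $k$ rises from
$cn$ to $n$. We do not know whether the period-by-period guarantee needs public randomization. Finally,
polls might reveal past actions, such as prices. Actions can then act as messages, but they also disturb
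the dynamics that the players are trying to forecast. The worst-case rate for that setting is open.

\newpage
\noindent{\bf\Large Appendices}\appendix
\numberwithin{equation}{section}

\section{Technical Developments in Sections~\ref{games} and~\ref{sufficiency}}

\noindent{\bf Proof of Proposition~\ref{plans}: }
For an arbitrary sequence $\bar\mu\in\cP(S\times X)^T$, define $q_j$ and $v_j$ by~(\ref{values}). By
backward induction, they are jointly continuous in their arguments and $\bar\mu$. Fix $\gamma\in\cP(X)$
of full support, and let $\chi_j(dx|s)$ be proportional to $\exp(Bq_j(s,x))\gamma(dx)$.

By uniform continuity, there is $r>0$ such that every $q_j$ changes by less than $1/(4T)$ when $x$ moves
by less than $r$. By compactness, all balls of radius $r$ have $\gamma$-mass at least some $p>0$. Hence
$\chi_j(\cdot|s)$ gives mass at most $p^{-1}e^{-B/(4T)}$ to the actions with
$q_j(s,x)\leq v_j(s)-1/(2T)$. Choose $B$ so that this mass is at most $1/(2T)$. The required inequality
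then holds for every $\bar\mu$.

The flow that $\chi$ generates from $\lambda$ depends continuously on $\bar\mu$. This gives a continuous
self-map of the compact convex set $\cP(S\times X)^T$. A fixed point, which exists by the
Schauder--Tychonoff theorem, yields $\chi^\lambda$. \qed

\noindent{\bf Proof of Proposition~\ref{block}: }
Let $\tau=t_0+j\geq t$ lie in the block. Under any strategy allowed in~(\ref{regret}),
\[
\E\big((1-\alpha)\psi(s_{\tau m},x_{\tau m},\mu_\tau)+\alpha v_{j+1}(s_{\tau+1,m})-v_j(s_{\tau m})
\;\big|\;\cF_\tau\big)
\]
is within $\omega_j(\mu_\tau)$ of $q_j(s_{\tau m},x_{\tau m})-v_j(s_{\tau m})$. The latter is never
positive, and under $\pi_m$ its mean is at least $-1/T-\Pp(\lambda_m\neq\lambda^*)$. Multiply by
$\alpha^{\tau-t}$ and sum to the end of the block. The expected sum telescopes, and it is within
$\alpha^{t_0+T'-t}$ of $\E W_{tm}-\E v_{t-t_0}(s_{tm})$. The last expectation is the same under $\pi_m$
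and under the deviation. Subtracting the two estimates proves the claim. \qed

In what follows, the first public signal includes a number uniformly distributed on $\{1,\ldots,T\}$. It
is the length of the first block, and all later blocks have length $T$. We apply
Proposition~\ref{block} conditionally on this number. For each fixed $t$, the exponent $t_0+T'-t$ is then
uniform on $\{1,\ldots,T\}$. So if $\Pp(\lambda_m\neq\lambda^*)\leq p$ and $\Omega\leq\bar\Omega$ for every
block that can contain $t$,
\begin{equation}\label{phase}
R_{tm}\leq\frac{3/T+p}{1-\alpha}+2\bar\Omega.
\end{equation}
At the start of each block, the public signal also supplies a fresh uniform number $U\in[0,1)$.

\medskip
\noindent{\bf Proof of Theorem~\ref{general}: }
Fix $T$. We claim that every $\lambda\in\cP(S)$ has an $r_\lambda\in(0,1)$ with the following property.
Suppose $n\geq1/r_\lambda$, $\rho(\sigma_{t_0},\lambda)<r_\lambda$, and a fixed set of at least
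$(1-r_\lambda)n$ players follows $\chi^\lambda$ during the block. Then, whatever the others do,
$\E\sum_{j<T'}\omega_j(\mu_{t_0+j})\leq1/T$ for the reference label $\lambda$.

To see this, take any sequence of such situations with $r\to0$ in place of $r_\lambda$. Suppose
$\sigma_{t_0+j}\to\bar\sigma_j$ in probability, as holds for $j=0$. For continuous $f$, conditional
independence shows that $\int f\,d\mu_{t_0+j}$ differs from
$\iint f(s,x)\chi^\lambda_j(dx|s)\sigma_{t_0+j}(ds)$ by $O(r+n^{-1/2})$ in mean. As $\chi^\lambda_j$ is
continuous, $\mu_{t_0+j}\to\bar\mu_j$ in probability. Likewise, $\int f\,d\sigma_{t_0+j+1}$ differs by
$O(n^{-1/2})$ in mean from the value at $\mu_{t_0+j}$ of the continuous function
$\mu\mapsto\iint f(s')\theta(ds'|s,x,\mu)\mu(ds,dx)$. So $\sigma_{t_0+j+1}\to\bar\sigma_{j+1}$ in
probability. Each $\omega_j$ is continuous, is at most $1$, and vanishes at $\bar\mu_j$. The claim
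follows.

Choose a finite ordered set $\Lambda$ of labels such that the balls of radius $r_\lambda$ around
$\lambda\in\Lambda$ cover $\cP(S)$. Let $r$ be the smallest of these radii, and let $(f_\lambda)$ be a
continuous partition of unity subordinate to the cover. Define $\ell(\sigma,U)$ as the first $\lambda$
with $\sum_{\lambda'\leq\lambda}f_{\lambda'}(\sigma)>U$. Then $\sigma$ lies in the ball around
$\ell(\sigma,U)$, and
\[
\Pp\big(\ell(\sigma,U)\neq\ell(\sigma',U)\big)\leq|\Lambda|\sum_\lambda|f_\lambda(\sigma)-f_\lambda(\sigma')|.
\]

A player whose poll at the start of the block is $\hat\sigma$ picks $\ell(\hat\sigma,U)$. Put
$\lambda^*=\ell(\sigma_{t_0},U)$. For every continuous $f$, we have
$\E|\int f\,d\hat\sigma-\int f\,d\sigma_{t_0}|\leq\sup|f|/\sqrt k$. By compactness of $\cP(S)$, it follows
that $\Pp(\lambda_m\neq\lambda^*)\to0$ as $k\to\infty$, uniformly in $n\geq k$ and in the history. Choose
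$k\geq2/r$ so that this probability is at most $p=r/(2T^2)$.

By Markov's inequality, the share of players with $\lambda_m\neq\lambda^*$ exceeds $r/2$ with probability
at most $1/T^2$. A deviator adds $1/n\leq r/2$ to this share. The claim therefore gives
$\Omega\leq2/T$. By~(\ref{phase}), $R_{tm}\leq8/((1-\alpha)T)$, which is at most $\epsilon$ for large $T$.
\qed

\noindent{\bf Proof of Theorem~\ref{upper}: }
Suppose each player's label differs from $\lambda^*$ with probability at most $p$, and at most one player
deviates. Conditional independence and (L) give
\begin{align*}
\E\|\mu_{t_0+j}-\bar\mu_j\|&\leq\E\|\sigma_{t_0+j}-\bar\sigma_j\|+2p+2/n+\sqrt{|S||X|/n},\\
\E\|\sigma_{t_0+j+1}-\bar\sigma_{j+1}\|&\leq(1+L)\,\E\|\mu_{t_0+j}-\bar\mu_j\|+\sqrt{|S|/n}.
\end{align*}
Also, $\omega_j(\mu)\leq L\|\mu-\bar\mu_j\|$. So there is an integer $K\geq3$, depending only on $|S|$,
$|X|$, and $L$, such that
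\begin{equation}\label{growth}
\Omega\leq K^T\big(\E\|\sigma_{t_0}-\bar\sigma_0\|+p+n^{-1/2}\big).
\end{equation}
For later use, let $G(\sigma)$ be the terminal distribution of the flow that the reference plan
generates from $\sigma$. The same recursions allow us to choose $K$ so that, for blocks of length $T$,
\begin{equation}\label{forecast}
\E\|\sigma_{t_0+T}-G(\sigma_{t_0})\|\leq K^T(p+n^{-1/2}),\qquad
\|G(\sigma)-G(\sigma')\|\leq K^T\|\sigma-\sigma'\|.
\end{equation}

Put $\eta=K^{-2T}$ and take $\{0,\eta,2\eta,\ldots,1\}^S$ as the set of labels. Each label names the plan
of a nearest point of $\cP(S)$. Define the rounding $\langle y\rangle_\eta=\eta\lfloor y/\eta+U\rfloor$
coordinate by coordinate. It moves each coordinate by at most $\eta$, and
\begin{equation}\label{rounding}
\Pp\big(\langle y\rangle_\eta\neq\langle y'\rangle_\eta\big)\leq\|y-y'\|/\eta.
\end{equation}
A player with poll $\hat\sigma$ picks $\langle\hat\sigma\rangle_\eta$, and
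$\lambda^*=\langle\sigma_{t_0}\rangle_\eta$. Thus $\|\sigma_{t_0}-\bar\sigma_0\|\leq2|S|\eta$.

Since regret is at most $1$, we may assume $k\geq K^8$. Let $T=\lfloor\ln k/(8\ln K)\rfloor$, so that
$n^{-1/2}\leq k^{-1/2}\leq\eta^2$. As $\E\|\hat\sigma-\sigma_{t_0}\|\leq\sqrt{|S|/k}$, we can take
$p=\sqrt{|S|}\,\eta$ by~(\ref{rounding}). Then~(\ref{growth}) gives $\Omega=O(K^{-T})$,
and~(\ref{phase}) gives $R_{tm}=O(1/T)$. \qed

\section{Technical Developments in Section~\ref{necessity}}

Throughout this appendix, $n$ is large, $k\leq n/400$, and~(\ref{parameters}) holds. Constants, including
those in $O(\cdot)$, depend only on $\alpha$. All state distributions considered give mass $\delta$ to $*$.
Call one \emph{spread} if it gives mass at least $1/100$ to each active state.

The numbers $x_{tm}-a_t$ sum to zero over the active players. So by~(\ref{transition}), whatever the
actions are,
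\begin{equation}\label{product}
\E(\sigma_{t+1}\mid\cF_t)=\Sigma\big(h(\phi_t),\Delta(Mz_t)\big).
\end{equation}
Here $\Sigma(\phi,z)$ distributes the mass $1-\delta$ as three independent signs with means $\phi$, $z$,
and $0$. Since $0\leq h\leq2/3$ and $|\Delta|\leq1/2$, each active state has mass above $1/60$
in~(\ref{product}). Given $\cF_t$, the distribution $\sigma_{t+1}$ is within $O(n^{-1/2})$ of its mean in
expectation. By Chebyshev's inequality, it is spread with probability $1-O(1/n)$.

\begin{lemma}\label{blunt}
Let $\sigma$ and $\sigma'$ be state distributions of $n$ players, with $\sigma$ spread. The total
variation distance between the laws of their polls is $O(\sqrt k\,\|\sigma-\sigma'\|)$.
\end{lemma}
\noindent{\bf Proof: }
We may assume $k\geq1$ and $\|\sigma-\sigma'\|<1/200$. Pass from $\sigma$ to $\sigma'$ through
$n\|\sigma-\sigma'\|/2$ changes of a single player's state, with all counts moving monotonically. Every
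active state always has at least $n/200\geq2k$ players.

Consider a change from a state with $n_1$ players to one with $n_2$ players. For a poll containing $y_1$
and $y_2$ players in these states, the ratio of the new probability to the old one is
\[
\frac{\binom{n_1-1}{y_1}\binom{n_2+1}{y_2}}{\binom{n_1}{y_1}\binom{n_2}{y_2}}
=\frac{1-y_1/n_1}{1-y_2/(n_2+1)}.
\]
It differs from $1$ by at most $2|y_1/n_1-y_2/(n_2+1)|$. Each $y_i$ has mean $kn_i/n$ and variance at most
$k$, so the expectation of this bound is $O(\sqrt k/n)$. Summing over the changes proves the lemma. \qed

Whatever the strategies are, $(\phi_t)$ is a Markov chain on a lattice of spacing $2/\nu$. Call $t$ a
\emph{restart} if $h(\phi_t)=\delta$, that is, if $\phi_t\notin(\delta/2,\,0.4-\delta/10)$. Call $t+1$
\emph{quiet} if $|\phi_{t+1}-h(\phi_t)|\leq2^{-T}/40$.

\begin{lemma}\label{clock}
(a) Given the past, a period is quiet with probability at least $1-e^{-\sqrt n}$.\\
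(b) If $r$ is a restart and the next $T$ periods are quiet, then $g_{r+1}=\cdots=g_{r+T-1}=0$,
$g_{r+T}=1$, and $r+T$ is a restart.\\
(c) The expected long-run frequency of restarts is at least $1/(T+1)$.
\end{lemma}
\noindent{\bf Proof: }
Since $2^T\leq2^{N+1}\leq2n^{1/16}$, part (a) follows from Hoeffding's inequality.

For (b), induction on $j=1,\ldots,T$ gives
$|\phi_{r+j}-2^{j-1-T}|\leq(3\cdot2^{j-1}-1)2^{-T}/40$. Indeed, for $j<T$ this bound places $\phi_{r+j}$
in $(\delta/2,1/3)$, where $g=0$ and $h(\phi)=2\phi$. For $j=T$, it gives $\phi_{r+T}>0.4$.

For (c), we first bound the time to a restart from an arbitrary position. Call a step from $\phi$ to a
lattice point $\phi'$ admissible if $|\phi'-h(\phi)|\leq20/\nu$. By the local limit theorem for the
binomial distribution, every admissible step has probability at least $1/n$. One admissible step can
reach all lattice points of some interval of positive length with lattice endpoints. Suppose all lattice
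points of such an interval $I$ can be reached. As $h$ is $10$-Lipschitz, one more step reaches all
lattice points of the smallest such interval $I'$ containing $h(I)$.

Suppose $I$ contains no restart position. If $1/3\in I$, then $I'$ contains $2/3$ and hence a restart
position. Otherwise $h$ is linear on $I$ with slope $2$ or $-10$, and $I'$ is at least twice as long as
$I$. So a restart can be reached in $O(\ln n)$ admissible steps. The expected time to a restart is
therefore at most $\exp(O(\ln^2n))$.

The law of $\phi_{r+1}$ is the same at all restarts $r$, so restarts form a delayed renewal process. By
(a) and (b), its mean gap is at most $T+Te^{-\sqrt n}\exp(O(\ln^2n))\leq T+1$. The elementary renewal
theorem gives (c). \qed

\noindent{\bf Proof of Proposition~\ref{arbitrage}: }
Fix an active player $m$ who uses any informed strategy while the others follow $\pi$.

\emph{Conditional independence.} Given the public signals, the probability of a history through the
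actions of period $\tau$ is a product of transition probabilities and one factor per player. The
transition probabilities are determined by $\cH_\tau$. A player's factor involves only $\cH_\tau$, his own
polls, and his current action. So given $\cH_\tau$, the players' polls and current actions are independent
across players. For players other than $m$, their conditional laws do not depend on $m$'s strategy. In
particular,
\begin{equation}\label{variance}
\mathrm{Var}(a_\tau\mid\cH_\tau)\leq1/\nu.
\end{equation}
Let $a^m_\tau$ be $a_\tau$ with $m$'s action replaced by $0$, and put $\hat a_\tau=\E(a^m_\tau\mid\cH_\tau)$.

\emph{One player barely affects the next price.} Condition on $\cF_\tau$. Let $f(s')$ be the mean of
$[a^m_{\tau+1}]$ when the next state vector is $s'$. This function is determined by the other players'
private histories and actions, and does not involve $x_{\tau m}$. Suppose $s'$ is spread and $s''$ differs
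from it for $d$ active players. By Lemma~\ref{blunt}, the action law of each remaining player changes by
$O(\sqrt k\,d/n)$. Hence
\begin{equation}\label{influence}
|f(s')-f(s'')|=O(d/\sqrt n).
\end{equation}

We use this twice. First, resampling $w_{\tau+1,m}$ changes at most one player's state. So the covariance
of $w_{\tau+1,m}$ and $f(s_{\tau+1})$ is $O(n^{-1/2})$. Second, changing $x_{\tau m}$ changes every other
player's transition law by $O(1/n)$. The two next state vectors can thus be coupled to differ in $O(1)$
places on average, and the mean of $f(s_{\tau+1})$ changes by $O(n^{-1/2})$. Let $\bar f_\tau$ be this mean
when $x_{\tau m}$ is set to $1$. Then
\begin{equation}\label{nextprice}
\begin{aligned}
\E([a_{\tau+1}]\mid\cF_\tau)&=\bar f_\tau+O(n^{-1/2}),\\
\E(4w_{\tau+1,m}[a_{\tau+1}]\mid\cF_\tau)&=(1-g_\tau)(x_{\tau m}-a_\tau)\bar f_\tau+O(n^{-1/2}).
\end{aligned}
\end{equation}

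\emph{Trading profits.} Define
$\Pi_{\tau m}=(x_{\tau m}-a_\tau)(g_\tau[z_\tau]-a_\tau)+4w_{\tau+1,m}[a_{\tau+1}]$. By~(\ref{payoff}),
player $m$'s discounted sum of $\psi^0$ from period $t$ on is
\begin{equation}\label{decompose}
\frac4\alpha w_{tm}[a_t]+\sum_{\tau\geq t}\alpha^{\tau-t}\Pi_{\tau m}.
\end{equation}
A deviation starting in period $t$ changes the mean of the first term by $O(1/n)$. Put
\[
D_\tau=g_\tau[z_\tau]+(1-g_\tau)\E(\bar f_\tau\mid\cH_\tau)-\hat a_\tau.
\]
This is a function of $\cH_\tau$ that does not depend on $m$'s strategy. Conditional independence
and~(\ref{nextprice}) give
\[
\E(\Pi_{\tau m}\mid\cH_\tau,x_{\tau m})=(x_{\tau m}-\hat a_\tau)D_\tau+O(n^{-1/2}).
\]

Let $m$ play the sign of $D_\tau$ in every period $\tau\geq t$. As $D_\tau+\hat a_\tau\in[-1/2,1/2]$, we have
$\hat a_\tau<1/2$ when $D_\tau>0$ and $\hat a_\tau>-1/2$ when $D_\tau<0$. Thus
$(x_{\tau m}-\hat a_\tau)D_\tau\geq|D_\tau|/2$ in all these periods. The sum in~(\ref{decompose}) then has
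mean at least $\E|D_t|/2-O(n^{-1/2})$. The law of $D_t$ is the same as under $\pi$. Under $\pi$,
(\ref{variance}) and~(\ref{nextprice}) give $\xi_t=[\hat a_t]-(D_t+\hat a_t)+O(n^{-1/2})$. Since projection
does not increase distances, $|\xi_t|\leq|D_t|+O(n^{-1/2})$.

Under $\pi$, on the other hand, the average of $\Pi_{\tau m}$ over the active players is
$4\bar w_{\tau+1}[a_{\tau+1}]$, where $\bar w_{\tau+1}$ is their average holding. Given $\cF_\tau$, this
holding has mean $0$ and variance at most $1/\nu$. So the mean of the sum in~(\ref{decompose}), averaged
over the active players, is $O(n^{-1/2})$. Comparing this with the deviations and rescaling from $\psi^0$
to $\psi$ proves the proposition. \qed

\noindent{\bf Proof of Proposition~\ref{ignorance}: }
All expectations are conditional on $\cG$. Start $(\tilde\phi,\tilde z,\tilde a)$ at
$(\phi_{t_0},z_{t_0},a_{t_0})$, and let $\tilde\phi_{\tau+1}=h(\tilde\phi_\tau)$ and
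$\tilde z_{\tau+1}=\Delta(M\tilde z_\tau)$.

Give each active player a double, who inherits his private history and his action in period $t_0$ and
uses the same strategy. The double moves by~(\ref{transition}) with
$(\tilde\phi_\tau,\tilde z_\tau,\tilde a_\tau)$ in place of $(\phi,z,a)$. In period $\tau>t_0$, he polls a
fictitious population of $n$ states. It has $n\delta$ idle members, and its other counts are within $1$ of
those in $n\Sigma(\tilde\phi_\tau,\tilde z_\tau)$. This population is spread. Define $\tilde a_\tau$
recursively as the average of the doubles' expected actions. The tilded quantities are
$\cG$-measurable, and the doubles are independent.

While a player and his double have the same history, couple their next states maximally, then couple
their polls maximally, and give them the same action if they still agree. At each of these steps, draw
independently across pairs given the joint past. This preserves the laws of both systems.

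For $\tau=t_0+j$, let $y_j=\E(|\phi_\tau-\tilde\phi_\tau|+|z_\tau-\tilde z_\tau|)$. Let $d_j$ be the
expected share of active players who have separated from their doubles by the end of the actions in
period $\tau$. Then $y_0=d_0=0$ and $y_{j+1}\leq My_j+2/\sqrt\nu$, so $y_j\leq M^j/\sqrt\nu$. Independence
of the doubles gives
\begin{equation}\label{pricegap}
\E|a_\tau-\tilde a_\tau|\leq2d_j+1/\sqrt\nu.
\end{equation}
A pair separates at the next transition with probability at most $O(y_j)+\E|a_\tau-\tilde a_\tau|/8$.
By~(\ref{product}), the expected distance from $\sigma_{\tau+1}$ to the fictitious distribution is
$O(y_j+\nu^{-1/2})$. This bound does not involve $d_j$. By Lemma~\ref{blunt}, the pair separates at the
next poll with probability $O(\sqrt k\,(y_j+\nu^{-1/2}))$. Therefore
\[
d_{j+1}\leq2d_j+O\big(\sqrt{k+1}\,M^j/\sqrt\nu\big).
\]
As $M>2$, we obtain $d_j=O(\sqrt{k+1}\,M^j/\sqrt\nu)$. Now apply~(\ref{pricegap}). \qed

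\noindent{\bf Proof of Theorem~\ref{lower}: }
Let $T$ be the least integer with $T\geq3$ and $C_0\sqrt{k+1}\,M^{2-T}\leq1/256$. Then
$M^T=O(\sqrt{k+1})$. If $k+1\leq cn$ with $c$ small enough, then $n$ is large, $k\leq n/400$, and
$T\leq N+1$. Take any initial vector with $\lceil n2^{-T}\rceil$ idle players, so
that~(\ref{parameters}) holds. Put $\beta=M^N/\sqrt\nu$, which satisfies $1/(8M)<\beta<1/4$.

\emph{Settlement cycles.} Let $J=\lceil(N+1)/T\rceil$. For a period $t_2>JT$, put
\[
t_0=t_2-N-1,\qquad t_1=t_2-T+1>t_0.
\]
Let $B(t_2)$ be the event that $t_2-JT$ is a restart. It is determined by $\cH_{t_0}$. Let $B'(t_2)$ be the
event that, in addition, the next $JT$ periods are quiet. By Lemma~\ref{clock},
$\Pp(B(t_2)\setminus B'(t_2))\leq JTe^{-\sqrt n}$. On $B'(t_2)$, we have $g_\tau=0$ for $t_1\leq\tau<t_2$ and
$g_{t_2}=1$.

\emph{An informed player can forecast the settlement value.} Since $M$ is odd,
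$\Delta(M\Delta(y))=\Delta(My)$. Hence $Y=\Delta(M^Nz_{t_0+1})$ is the $N$-th iterate of
$z\mapsto\Delta(Mz)$ at $z_{t_0+1}$. Each step of the actual process adds noise of mean absolute value at
most $\nu^{-1/2}$. So
\begin{equation}\label{known}
\E\big(|[z_{t_2}]-Y|\;\big|\;\cH_{t_0+1}\big)\leq\frac{1+M+\cdots+M^{N-1}}{\sqrt\nu}\leq\frac\beta{256}.
\end{equation}

\emph{The forecast is not determined in period $t_0$.} Given $\cG$, the variable $z_{t_0+1}$ is an average
of $\nu$ independent signs with a common mean in $[-1/2,1/2]$. Its atoms have mass at most $2/\sqrt\nu$, and
the possible values of $M^Nz_{t_0+1}$ are $2\beta/\sqrt\nu$ apart. With probability at least $3/4$,
$M^Nz_{t_0+1}$ lies within $2\beta$ of its mean. On this interval, $\Delta$ has at most two linear pieces,
with slopes $\pm1$.

For any real $y$, the part of the interval where $|\Delta-y|\leq\beta/32$ therefore has probability at most
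$2(\sqrt\nu/32+1)\cdot2/\sqrt\nu\leq1/4$. So $|Y-y|>\beta/32$ with probability at least $1/2$. In
particular,
\begin{equation}\label{unknown}
\E\big(|Y-[\tilde a_{t_1}]|\;\big|\;\cG\big)\geq\beta/64.
\end{equation}

\emph{The price misses the forecast.} As $t_1-t_0=N+2-T$, Proposition~\ref{ignorance} and the choice of $T$
give
\begin{equation}\label{stale}
\E\big(|a_{t_1}-\tilde a_{t_1}|\;\big|\;\cG\big)\leq\beta/256.
\end{equation}
By~(\ref{variance}), $\E(|[a_{t_1}]-P_{t_1}|\mid\cH_{t_1})\leq\nu^{-1/2}\leq\beta/256$. Since $Y$ is
determined by $\cH_{t_1}$, (\ref{known}) remains true with $\E([z_{t_2}]\mid\cH_{t_1})$ in place of
$[z_{t_2}]$. Subtracting these three errors from~(\ref{unknown}) yields
\begin{equation}\label{gap}
\E\Big(\big|P_{t_1}-\E([z_{t_2}]\mid\cH_{t_1})\big|\,\mathbf1_{B(t_2)}\Big)\geq\frac\beta{256}\Pp(B(t_2)).
\end{equation}

\emph{Summing the mispricing.} Consider the $T$ variables $P_\tau-\E(P_{\tau+1}\mid\cH_\tau)$ for
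$t_1\leq\tau<t_2$, and $P_{t_2}-[z_{t_2}]$. They are bounded by $1$, and on $B'(t_2)$ they equal
$\xi_{t_1},\ldots,\xi_{t_2}$. Given $\cH_{t_1}$, their sum has mean $P_{t_1}-\E([z_{t_2}]\mid\cH_{t_1})$.
Thus~(\ref{gap}) implies
\[
\sum_{\tau=t_2-T+1}^{t_2}\E\big(|\xi_\tau|\,\mathbf1_{B'(t_2)}\big)
\geq\frac\beta{256}\Pp(B(t_2))-JT^2e^{-\sqrt n}.
\]
The events $B'(t_2)$ and $B'(t_2')$ are disjoint when $0<t_2'-t_2<T$, because they assign different values
to $g_{t_2}$. Summing over $t_2$ and using Lemma~\ref{clock}(c), we obtain
\[
\liminf_{\bar t\to\infty}\frac1{\bar t}\sum_{t=1}^{\bar t}\E|\xi_t|\geq\frac\beta{256(T+1)}-JT^2e^{-\sqrt n}.
\]
Both $J$ and $T$ are $O(\ln n)$. So Proposition~\ref{arbitrage} gives $\underline R(\pi)\geq c'/T$ for a
constant $c'>0$. Finally, $T=O(\ln(k+2))$. \qed

\section{Technical Developments in Section~\ref{messages}}

We begin with a sequence of signals that separates any two angles persistently.

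\begin{lemma}\label{code}
Let $Q\geq16$ be an integer. There are $\epsilon>0$ and numbers $\kappa_0=0$ and $\kappa_j\in(0,Q^{j-2}]$,
$j\geq1$, with the following property. Put $D_j(x)=|e^{\ii Q^jx}-1|+|e^{\ii\kappa_jx}-1|$. For $x\in(0,1]$,
let $i(x)\geq0$ be the integer with $1/Q<Q^{i(x)}x\leq1$. Then
\[
\sum_{j=i(x)}^lD_j(x)\geq\epsilon\,(l-i(x)+1)\qquad\mbox{for all }l\geq i(x).
\]
\end{lemma}
\noindent{\bf Proof: }
Constants here depend only on $Q$. We first use the Erd\H{o}s--Kahane argument to find $\kappa\in[Q,2Q]$ and
$\epsilon_0>0$ with the following property. For all large $N$ and all $y\in[1,\kappa]$, at least
$\epsilon_0N$ of the numbers $y,y\kappa,\ldots,y\kappa^{N-1}$ are at distance at least $\epsilon_0$ from
the integers.

Write $y\kappa^j=K_j+r_j$ with $K_j$ a nearest integer, and put $u_j=K_{j+1}-\kappa K_j=\kappa r_j-r_{j+1}$.
For a constant $B$,
\[
|K_{j+2}-K_{j+1}^2/K_j|=|u_{j+1}-u_jK_{j+1}/K_j|\leq B\max\{|r_j|,|r_{j+1}|,|r_{j+2}|\}.
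\]
Given $K_j$ and $K_{j+1}$, there are thus at most $B+1$ choices of $K_{j+2}$. There is at most one if the
three remainders are smaller in absolute value than some $\epsilon_0\leq1/(2B)$. Hence the pairs
$(\kappa,y)$ violating the property at $N$ produce
\[
O\Big((B+1)^{3\epsilon_0N}\sum_{i\leq\epsilon_0N}\binom Ni\Big)
\]
sequences $(K_0,\ldots,K_{N-1})$. This is $O(2^N)$ for small $\epsilon_0$. Each sequence confines $\kappa$
to an interval of length $O(Q^{-N})$ around $K_{N-1}/K_{N-2}$. By the Borel--Cantelli lemma, almost every
$\kappa$ has the property.

For $j\geq1$, let $\kappa_j$ be the largest integer power of $\kappa$ not exceeding $Q^{j-2}$. Since
$\kappa\geq Q$, no power is skipped as $j$ grows. With $i=i(x)$ and $l>i$, we have $\kappa_{i+1}x\leq1$ and
$\kappa_lx\geq Q^{l-i-5}$. So the numbers $\kappa_jx/(2\pi)$, $i<j\leq l$, contain a progression as above
with $N\geq(l-i)/2-3$. This proves the lemma when $l-i$ is large. When $l-i$ is bounded, use
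$D_i(x)\geq1/(2Q)$. \qed

\begin{lemma}\label{gossip}
For every integer $Q\geq16$, there are $k_0\geq2$ and $A\geq1$ with the following property. Let $n\geq k_0$
and $d\geq1$, and let each player $m$ privately hold a number $y_m\in[0,1]$. After $4d$ periods of messages
and $k_0$-polls, each player can have an estimate in $[0,1]$ of the average $\bar y$ with mean absolute error
at most $4Q^{-d}+A^d/\sqrt n$.
\end{lemma}
\noindent{\bf Proof: }
Write $k$ for $k_0$. To \emph{broadcast} a complex number with real and imaginary parts in $[-1,1]$, a
player sends messages with these two means in two successive periods. We first analyze an ideal system. In
it, each poll consists of $k$ fresh independent signs whose mean is the players' average expected message.
There are $d$ rounds $l=0,\ldots,d-1$, each with two broadcasts. Put $\vartheta=\arctan\bar y\in[0,\pi/4]$.

\emph{First broadcast.} Approximate $y\mapsto\frac58\max\{y,1/4\}^{-Q/2}$ uniformly on $[0,2]$ by a real
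polynomial $p$. We can arrange that $|r^Qp(r^2)|\leq3/4$ on $[0,\sqrt2]$ and $r^Qp(r^2)\geq1/2$ on
$[1/2,\sqrt2]$. Let $\Phi(Z)=Z^Qp(|Z|^2)$, a polynomial in the real and imaginary parts of $Z$.

From the polls of a broadcast with average $Z$, a player forms an unbiased estimate of $\Phi(Z)$. He does so
by replacing each monomial with the average of the corresponding products of distinct sampled signs. The
estimate is within $O(1/k)$ of the value of $\Phi$ at the sample mean, so its modulus is at most $1$ for
large $k$. In round $0$, player $m$ broadcasts $1+\ii y_m$. In each later round, he broadcasts the estimate
computed from the preceding round's first broadcast. The averages satisfy $Z_{l+1}=\Phi(Z_l)$. Hence
$|Z_l|\geq1/2$ and $Z_l/|Z_l|=e^{\ii Q^l\vartheta}$.

\emph{Second broadcast.} In round $l$, the player broadcasts $e^{\ii\kappa_l\hat\vartheta_{l-1}}$, where
$\hat\vartheta_{l-1}$ is his latest estimate of $\vartheta$ and $\hat\vartheta_{-1}=0$. His reading
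$Y_l\in\mathbb C^2$ consists of the sample mean of the first broadcast, normalized to modulus $1$ unless it
is $0$, and the sample mean of the second. Put
$F_j(\vartheta')=(e^{\ii Q^j\vartheta'},e^{\ii\kappa_j\vartheta'})$. His new estimate $\hat\vartheta_l$
minimizes $\sum_{j\leq l}\|Y_j-F_j(\vartheta')\|$ over $\vartheta'\in[0,\pi/4]$.

\emph{Accuracy.} Let $e_j=\|Y_j-F_j(\vartheta)\|$. Then $e_j\leq b_j+E_j$, where $b_j$ is the distance from
the average second broadcast to $e^{\ii\kappa_j\vartheta}$, and $E_j$ is four times the sum of the four
absolute sampling errors in round $j$. The $E_j$ are independent, and $b_0=0$. With
$x=|\hat\vartheta_l-\vartheta|$, minimality and the triangle inequality give
\begin{equation}\label{decoder}
\sum_{j\leq l}\big(D_j(x)-2\min\{D_j(x),e_j\}\big)\leq0.
\end{equation}
Note that $D_j(x)\leq2Q^jx$. Choose $j_0$ with $Q^{-j_0}\leq\epsilon/2$, and put
$\epsilon'=\epsilon/(4j_0+4)$. Assume inductively that $b_j\leq\epsilon'/2$ for $j\leq l$.

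Suppose $i=i(x)\leq l$. The terms of~(\ref{decoder}) with $j<i-j_0$ sum to at least $-\epsilon/2$. By
Lemma~\ref{code}, the $e_j$ with $\max\{i-j_0,0\}\leq j\leq l$ must sum to at least $\epsilon(l-i+1)/4$.
Their average is then at least $\epsilon'$, and that of the corresponding $E_j$ is at least $\epsilon'/2$. A
sampling error $E$ satisfies $\E e^{\lambda|E|}\leq2e^{\lambda^2/(2k)}$. So Chernoff's bound gives, for large
$k$ and a constant $c>0$ depending only on $Q$,
\begin{equation}\label{tail}
\Pp(i(x)=i)\leq e^{-ck(l-i+1)},\qquad0\leq i\leq l.
\end{equation}

Suppose instead that $x=0$ or $i(x)>l$. Then $D_l(x)\geq Q^lx/2$ and $\sum_{j<l}D_j(x)\leq Q^lx/4$,
so~(\ref{decoder}) gives $Q^lx\leq8e_l$. Combining the two cases with $\kappa_{l+1}\leq Q^{l-1}$, we get
\[
b_{l+1}\leq2\sum_{r\geq1}e^{-ckr}+\frac8Q\Big(\frac{\epsilon'}2+\frac{16}{\sqrt k}\Big)\leq\frac{\epsilon'}2
\]
for large $k$. This closes the induction. If also $e^{ck}\geq2Q$, then~(\ref{tail}) gives
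$\E x\leq2Q^{-l-1}$. The estimate $\tan\hat\vartheta_{d-1}$ thus has mean error at most $4Q^{-d}$.

\emph{The actual system.} Couple each player with his ideal counterpart, as in the proof of
Proposition~\ref{ignorance}. Let $p_\tau$ be the largest probability that a player has separated after $\tau$
polls. The actual average message is within $2p_\tau+n^{-1/2}$ of the ideal mean in expectation. Sampling
with and without replacement differ by at most $k^2/n$ in total variation. Hence
$p_{\tau+1}\leq(k+1)p_\tau+k/\sqrt n+k^2/n$, and $p_{4d}\leq A^d/\sqrt n$ for a constant $A$. \qed

\noindent{\bf Proof of Theorem~\ref{talk}: }
(i) We use $K$, $\eta=K^{-2T}$, and the labels from the proof of Theorem~\ref{upper}. Apply
Lemma~\ref{gossip} with $Q=2K^{80|S|}$. Put $d=\lfloor c\ln n\rfloor$ and $T=8|S|d$. For a small constant
$c>0$ and all large $n$,
\begin{equation}\label{precision}
2|S|\big(4Q^{-d}+A^d/\sqrt n\big)\leq\eta^5.
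\end{equation}
The remaining values of $n$ are covered by enlarging $C$.

In the first two blocks, everyone uses the same fixed label. At the start of each block after the first,
every player records $2|S|$ numbers: the indicator vector of his state and the coordinates of his label.
During the block, the players apply Lemma~\ref{gossip} to these numbers one after another. When the next
block starts, each player has an estimate of the old state distribution and the old average label.
By~(\ref{precision}), its mean error is at most $\eta^5$.

He rounds this estimate by $\langle\cdot\rangle_{\eta^2}$, using the new block's number $U$, and obtains a
pair $(\sigma',\lambda')$. He takes the plan of the label nearest to $\lambda'$, and runs~(\ref{flow}) for
$T$ periods from a point of $\cP(S)$ nearest to $\sigma'$. His new label is the one nearest to the terminal
distribution. Ties are broken by fixed rules. Let $\lambda^*$ be the result of the same procedure applied to
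the exact averages. By~(\ref{rounding}), $\Pp(\lambda_m\neq\lambda^*)\leq\eta^3$ in every block, whatever
happened earlier.

By Markov's inequality, with probability at least $1-4\eta^2$, at most a share $\eta/4$ of the players
differed from the old reference label. On this event, the rounded exact average label is within
$\eta/4+\eta^2<\eta/2$ of that label in each coordinate. So the procedure defining $\lambda^*$ recovers the
old reference plan. By~(\ref{forecast}), the new block then satisfies
\[
\E\|\sigma_{t_0}-\bar\sigma_0\|=O\big(\eta+K^T(\eta^2+\eta^3+n^{-1/2})\big)=O(\eta).
\]
Messages sent during a block do not affect conforming players' actions in that block. Hence
Proposition~\ref{block} and~(\ref{growth}) also cover deviations in messages, and $\Omega=O(K^{-T})$ from
the third block on. By~(\ref{phase}), $R_{tm}=O(1/T)$ for all $t>2T$.

(ii) We repeat the proof of Theorem~\ref{lower} with $T=N+1$. The conditional independence
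behind~(\ref{variance}) still holds, because $\cH_t$ now includes past messages. In place of
Lemma~\ref{blunt}, we use the fact that changing $d$ players' states or messages changes a poll with
probability at most $kd/n$. For $k\leq\sqrt n$, this yields~(\ref{influence}). It also shows that one
player's message changes $f$ by $O(n^{-1/2})$. So Proposition~\ref{arbitrage} holds, with $m$'s message also
set to $1$ in the definition of $\bar f_\tau$.

Proposition~\ref{ignorance} was used only for~(\ref{stale}), and now $t_1=t_0+1$. The messages polled in
period $t_1$ are $\cG$-measurable. Given $\cG$, the distribution of state-message pairs is therefore within
$O(n^{-1/2})$ of its mean in expectation. Let the doubles have the players' actual states in period $t_1$
and poll a rounding of this mean. They are independent given $\cG$, and a pair separates with probability
$O(k/\sqrt n)$. The left-hand side of~(\ref{stale}) is thus $O((k+1)/\sqrt n)$, which is at most $\beta/256$
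when $c$ is small. The rest of the proof is unchanged and gives $\underline R(\pi)\geq c'/(N+1)$. Since
$N=O(\ln n)$, the claim follows. \qed

\end{document}
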